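# Closed mutually avoiding paths in random media and the eigenvalues of the polymer propagator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of $N$ non-crossing continuum directed polymers fluctuates at large time like the sum of the $N$ largest eigenvalues of a GUE matrix. The polymer problem also contains a random matrix of its own, the propagator $Z(x,y)$, whose eigenvalues govern non-crossing paths that return to their starting points. We restrict the endpoints to an interval of length $L\to\infty$ and compute the integrated density of states of this operator exactly, at every fixed time $t$. If we then let $t\to\infty$, it converges after rescaling to the square of the Hastings–McLeod solution of Painlevé II. This gives the quenched free energy of a finite density of closed non-crossing polymers. We also show that the spectral measure at an end of the interval converges to a gamma random measure, so that the single-polymer partition function is infinitely divisible. Finally, we compute the mean end-to-end localization length of the eigenfunctions. The proofs rest on a loop equation for the propagator and use no replicas.

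## Introduction

Directed polymers in random media, the Kardar–Parisi–Zhang (KPZ) equation and random matrices are linked by several exact results. Let $Z(x,y)$ be the partition function of a continuum polymer going from $x$ to $y$ in time $t$. It solves

$$\partial_tZ=\partial_y^2Z+\sqrt2\,\eta Z,\qquad Z|_{t=0}=\delta(x-y),$$

where $\eta$ is space-time white noise. The law of $Z(0,0)$ is known at all times, and $\ln Z(0,0)$ has Tracy–Widom fluctuations at large $t$ [1].

For $N$ mutually avoiding polymers the partition function is $\det[Z(x_i,y_j)]$. De Luca and Le Doussal [2] conjectured that, for coinciding endpoints, its logarithm fluctuates like the sum of the $N$ top GUE eigenvalues, and they tested this on the right tail. The conjecture now follows from the convergence of the KPZ line ensemble [3]. More recent work treats large $N$ [4] and two polymers on a cylinder [5].

In these results the GUE matrix is external to the polymer problem. Here we ask for the spectrum of the matrix that is already present, namely $Z$ itself. Let each path return to its starting point, and integrate that point over $I=[0,L]$:

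$$\mathcal Z^\circ_N=\int_{0<x_1<\dots<x_N<L}\det[Z(x_i,x_j)]\,d\mathbf x=\sum_{k_1<\dots<k_N}\lambda_{k_1}\cdots\lambda_{k_N}.\tag{1}$$

The $\lambda_k$ are the eigenvalues of the operator $Z_I$ with kernel $Z$ on $L^2(I)$. Only the endpoints of the paths are confined to $I$. The operator is not symmetric, but $\lambda_1>\lambda_2>\dots>0$. We write $n_L(\lambda)$ for the number of eigenvalues above $\lambda$.

Throughout, $t>0$ is fixed unless stated otherwise, and $\kappa=t^{1/3}$. With $K_{\rm Ai}$ the Airy kernel, set

$$\mathcal K(x,y)=K_{\rm Ai}(x,y)+\int_0^\infty\frac{\mathrm{Ai}(x+r)\mathrm{Ai}(y+r)-\mathrm{Ai}(x-r)\mathrm{Ai}(y-r)}{e^{\kappa r}-1}\,dr+\frac{i\pi}{\kappa}\mathrm{Ai}(x)\mathrm{Ai}(y).\tag{2}$$

**Theorem 1.** *For every real $s$, the operator $1-\mathcal K$ is invertible on $L^2(s,\infty)$. Let $q_t(s)$ be the value at $s$ of $(1-\mathcal K)^{-1}\mathrm{Ai}$. Almost surely, $n_L(\lambda)/L\to\mathcal N(\lambda)$ as $L\to\infty$ for all $\lambda>0$, where*

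$$\mathcal N\big(e^{-t/12+t^{1/3}s}\big)=t^{-2/3}\,|q_t(s)|^2.\tag{3}$$

*As $t\to\infty$, $q_t(s)$ converges to the Hastings–McLeod function, the solution of $q''=sq+2q^3$ with $q\sim\mathrm{Ai}$ at $+\infty$.*

Thus $q(s)^2$ counts eigenvalues per unit length. Next define

$$Q(z)=\mathbb E\,e^{-zZ(0,0)},\qquad P(z)=-z\,\partial_z\ln Q(z).$$

**Corollary.** *If $L\to\infty$ with $N/L\to\rho>0$, then almost surely*

$$L^{-1}\ln\mathcal Z^\circ_N\to f_t(\rho)=\min_{z>0}\,[P(z)-\rho\ln z].\tag{4}$$

*For $\rho=\varrho\,t^{-2/3}$, with $\varrho>0$ fixed and $t\to\infty$,*

$$t^{1/3}\Big[f_t(\rho)+\frac{\rho t}{12}\Big]\to\min_s\Big[\varrho s+\int_s^\infty q(x)^2dx\Big].\tag{5}$$

The law of a single polymer therefore determines the thermodynamics of a finite density of closed ones. The reason lies in the eigenfunctions. Let $\phi_k,\psi_k$ be the right and left eigenfunctions, with $\int_I\phi_k\psi_k=1$. Their boundary weights

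$$w_k^-=\phi_k(0)\psi_k(0),\qquad w_k^+=\phi_k(L)\psi_k(L)$$

will be shown to be positive.

**Theorem 2.** *As $L\to\infty$, the measure $\sum_kw_k^-\delta_{\lambda_k}$ converges almost surely, vaguely on $(0,\infty)$, to a purely atomic measure $\Gamma=\sum w\,\delta_\lambda$. The pairs $(\lambda,w)$ form a Poisson process with intensity*

$$\mathcal N(\lambda)\frac{d\lambda}{\lambda}\;e^{-w}\frac{dw}{w},$$

*and $Z(0,0)=\int\lambda\,\Gamma(d\lambda)$. In particular $Z(0,0)$ is infinitely divisible, with*

$$\ln Q(z)=-\int_0^\infty\ln(1+z\lambda)\,\mathcal N(\lambda)\frac{d\lambda}{\lambda}.\tag{6}$$

Define the end-to-end localization length $\ell_k$ by $w_k^+w_k^-=e^{-2L/\ell_k}$. For eigenfunctions of the form $e^{-|x-x_0|/\ell}$ this gives $\ell_k\simeq\ell$, wherever $x_0$ lies.

**Theorem 3.** *Fix $0<\alpha<\beta$ and let $L\to\infty$. With probability tending to one, $\ell_k>0$ for all $k$ with $\lambda_k\in[\alpha,\beta]$. The average of these $\ell_k$ converges in probability to*

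$$\frac{2}{\mathcal N(\alpha)-\mathcal N(\beta)}\int_\alpha^\beta\mathcal N(\lambda)\frac{d\lambda}{\lambda}.\tag{7}$$

If we take $t$ large and then shrink the window to a point $s$, (7) becomes $t^{1/3}q(s)/|q'(s)|$.

The closest earlier work is that of Mu, Saberi and Kardar [6]. They studied a lattice version of (1) numerically and observed a linear edge in the logarithmic spectrum, in agreement with the $\rho^2$ interaction predicted by replicas [7]. Since $q(s)^2\sim|s|/2$ as $s\to-\infty$, Theorem 1 gives such an edge in the continuum model, together with its exact rounding. Correspondingly, the right side of (5) behaves as $-\varrho^2$ at large $\varrho$.

For a time-independent white noise, the density of states and the localization length are classical [8], and multichannel versions were obtained recently [9]. We know of no earlier formula for the density of states of $Z$. Gorin and Sodin [10] represented $Z(0,0)$ in law as a sum over Airy points with independent weights. The sum in Theorem 2 is a different one: it runs over Poisson points and holds sample by sample.

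## The polymer propagator

We use the following known results. Let $p_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$.

**(a) Regularity and positivity [11].** The propagator is given by its Wiener chaos series. It has a continuous version, which is translation covariant and has the semigroup property. The ratio $Z(x,y)/p_t(x-y)$ has finite moments of every positive order, and its law does not depend on $x,y$. Almost surely $Z$ is strictly totally positive: $\det[Z(x_i,y_j)]>0$ for all strictly increasing $\mathbf x,\mathbf y$.

**(b) Oscillation theory [12].** For a continuous strictly totally positive kernel on a compact interval, the nonzero eigenvalues form an infinite sequence and are positive and algebraically simple. The $k$-th eigenfunction has exactly $k-1$ zeros, all interior. For a strictly totally positive matrix, the eigenvalues are positive and simple. They are strictly interlaced by those of the matrix with its last (or first) row and column removed.

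**(c) The one-point law ([1], in the form of [13, Eq. (7)]).** Put

$$\mathcal K_\vartheta(x,y)=\int_{\mathbb R}\frac{\mathrm{Ai}(x+r)\mathrm{Ai}(y+r)}{1+e^{-\kappa r-i\vartheta}}\,dr .$$

Then, for $\vartheta=0$,

$$Q\big(e^{t/12-\kappa s+i\vartheta}\big)=\mathrm{Det}(1-\mathcal K_\vartheta)_{L^2(s,\infty)}.\tag{8}$$

**(d) Painlevé II [14].** The operator $1-K_{\rm Ai}$ is invertible on $L^2(s,\infty)$, and $q(s)$ is the value at $s$ of $(1-K_{\rm Ai})^{-1}\mathrm{Ai}$. Moreover $\partial_s\ln\mathrm{Det}(1-K_{\rm Ai})=\int_s^\infty q^2$.

Now let $I=[a,b]$. Cutting the time interval in two writes $Z_I$ as a product of two Hilbert–Schmidt operators. Hence $Z_I$ is trace class, with

$$\mathrm{Tr}\,Z_I^l=\int_IZ_I^l(x,x)\,dx=\sum_k\lambda_k^l,$$

and (1) is the expansion of $\mathrm{Det}(1+zZ_I)$.

Although $Z_I$ is not self-adjoint, it has positive spectral measures at the two ends of $I$. We write $m(u)=\int u(\lambda)\,m(d\lambda)$.

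**Lemma 1.** *There are positive measures $m_I^\pm$ on $[0,\mathrm{Tr}\,Z_I]$ such that, for $l\ge1$,*

$$m_I^-(\lambda^{l-1})=Z_I^l(a,a),\qquad m_I^+(\lambda^{l-1})=Z_I^l(b,b).$$

*On $(0,\infty)$ they equal $\sum_k\lambda_kw_k^\pm\delta_{\lambda_k}$, where $w_k^-$ and $w_k^+$ are the weights at $a$ and $b$. These weights are positive.*

The proof is in Section A of the Supplementary Material.

## A loop equation

Introduce the bracket

$$\{Z(x,y),Z(x',y')\}=\tfrac12\big[\mathrm{sgn}(x-x')+\mathrm{sgn}(y-y')\big]\,Z(x,y')\,Z(x',y),\tag{9}$$

and extend it to functions of $Z$ by the chain rule in each argument. For an observable $G$, let $G_h$ be the same observable evaluated on $Z(\cdot+h,\cdot+h)$.

**Lemma 2.** *Let $F,G$ be $C^1$ functions of finitely many entries of $Z$, with gradients of polynomial growth. Then*

$$\mathbb E\big[(G_h-G)F\big]=-\int_0^h\mathbb E\,\{G_{h'},F\}\,dh'.\tag{10}$$

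We prove this in Sections B and C, by Gaussian interpolation and an exchange of path tails in the manner of Karlin and McGregor.

The bracket (9) is the Sklyanin bracket, known to arise for path matrices of planar networks [15]. Equation (10) says that the law of $Z$ behaves as a Gibbs measure whose Hamiltonian flow is spatial translation. For polynomial observables it is a counterpart of the Dunkl operators of the $\delta$-Bose gas [16]. The vanishing of (9) for paths that must cross is consistent with shift invariance [17]. Gaussian integration by parts was used for a different purpose in [18].

We apply (10) with $G$ a trace.

**Lemma 3.** *Let $u,v_1,\dots,v_r$ be bounded continuous functions on $[0,\infty)$, and let $\sigma_i=\pm$. Let $\Phi$ be a bounded $C^1$ function of the variables $m_I^{\sigma_i}(v_i)$, with bounded gradient. Let $\chi$ be a bounded measurable function of the spectrum of $Z_I$. Then*

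$$\mathbb E\Big[\chi\,\big(m_I^+(u)-m_I^-(u)\big)\,\Phi\Big]=\sum_i\sigma_i\,\mathbb E\Big[\chi\;m_I^{\sigma_i}(\lambda uv_i)\,\partial_i\Phi\Big].\tag{11}$$

*Proof.* First take $u=\lambda^{k-1}$ and polynomial $v_i$, and let $\chi$ be a compactly supported $C^1$ function of $\mathrm{Tr}\,Z_I,\dots,\mathrm{Tr}\,Z_I^n$. Put $G=k^{-1}\mathrm{Tr}\,Z_I^k$ and $F=\chi\Phi$.

By (a), $Z(x,y)$ is continuous in every $L^p$, so (10) extends to these observables by Riemann sums. The arguments of $G$ are integrated over, so $\mathbb E\{G_h,F\}$ is continuous in $h$. Also $\partial_hG_h|_{h=0}=m_I^+(u)-m_I^-(u)$. Hence the left side of (11) equals $-\mathbb E\{G,F\}$.

For $x',y'\in I$, (9) gives

$$\{G,Z(x',y')\}=\frac12\int_I\Big[\mathrm{sgn}(x-x')Z_I^k(x',x)Z(x,y')+\mathrm{sgn}(x-y')Z(x',x)Z_I^k(x,y')\Big]dx .$$

This is the kernel of the commutator $[A,Z_I]$, where $A(x,y)=\frac12\mathrm{sgn}(y-x)Z_I^k(x,y)$. By the Leibniz rule, $\{G,Z_I^l\}=[A,Z_I^l]$. Taking the trace gives $\{G,\chi\}=0$. At the ends of $I$ the signs in $A$ are constant, so

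$$\{G,Z_I^l(b,b)\}=-Z_I^{k+l}(b,b),\qquad\{G,Z_I^l(a,a)\}=Z_I^{k+l}(a,a).$$

This proves (11) for polynomials.

Where $\chi\ne0$, the measures $m_I^\pm$ are supported in a deterministic compact interval. Uniform polynomial approximation therefore gives (11) for continuous $u,v_i$. Finally, the traces determine the spectrum, and $m_I^\pm(1+\lambda)$ is integrable. A monotone class argument extends (11) to all $\chi$. ∎

The commutator $[A,Z_I]$ is a Toda flow. As in Moser's solution of the Toda lattice [19], it fixes the eigenvalues and rescales the boundary weights.

## The half-line limit

We now prove Theorem 2 and the existence of $\mathcal N$.

*Convergence of the boundary measures.* The mass of $m^-_{[0,L]}$ is $Z(0,0)$. For $l\ge1$ its $l$-th moment increases with $L$ to

$$M_l=\int_{\mathbb R_+^l}Z(0,x_1)Z(x_1,x_2)\cdots Z(x_l,0)\,d\mathbf x .$$

Write $Z(x,y)=H(x,y)(1+|y|)e^{-|x-y|}$. By the second moments in (a), almost surely $H$ is Hilbert–Schmidt on $L^2(\mathbb R)$, and $H(0,\cdot)$ and $H(\cdot,0)$ are in $L^2$. If $R=\max_ix_i$, the factors other than $H$ in the integrand have product at most $(1+R)^le^{-R}\le e\,l!$. Hence $M_l\le C^{l+1}l!$ for a finite random $C$.

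The moment problem is thus determinate in each sample, and $m^-_{[0,L]}\to m^-$ weakly, almost surely. In the same way $m^+_{[-L,0]}\to m^+$. Integrals of bounded continuous functions also converge in $L^2$, since they are dominated by a multiple of $Z(0,0)$.

White noise is mixing under translations, so $m^-_{[0,L]}$ and $m^+_{[0,L]}$ become independent as $L\to\infty$. By (11) with $\chi=\Phi=1$, the two limits have the same mean, which we call $\nu$.

*The law of the limit.* Let $v\ge0$ be bounded and continuous, and let $c\ge0$. In (11) take $\chi=1$, $\Phi=e^{-c\,m_I^-(v)}$ and $u=v/(1+c\lambda v)$. Collecting the terms in $m_I^-$ gives

$$\mathbb E\big[m_I^-(v)\,e^{-c\,m_I^-(v)}\big]=\mathbb E\big[m_I^+(u)\,e^{-c\,m_I^-(v)}\big].$$

For $I=[0,L]$ and $L\to\infty$, the right side factorizes. Therefore $-\partial_c\ln\mathbb E\,e^{-c\,m^-(v)}=\nu(u)$. Integrating over $c\in[0,1]$,

$$\mathbb E\,e^{-m^-(v)}=\exp\Big(-\int\frac{\ln(1+\lambda v(\lambda))}{\lambda}\,\nu(d\lambda)\Big),\tag{12}$$

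where the integrand equals $v(0)$ at $\lambda=0$.

There is no mass at zero. Indeed, $v\equiv z$ gives $Q(z)\le e^{-z\nu(\{0\})}$ for all $z>0$, so $Z(0,0)\ge\nu(\{0\})$ almost surely. By the Cameron–Martin theorem, this inequality survives if we subtract a constant from $\eta$ on the box $[-1,1]\times[0,t]$. By the Feynman–Kac formula, the mean of $Z(0,0)$ tends to zero as that constant grows. Hence $\nu(\{0\})=0$.

*Identification of $\nu$.* Differentiating a trace with respect to the right endpoint gives

$$\int_0^\infty\lambda^{l-1}n_L(\lambda)\,d\lambda=\frac1l\mathrm{Tr}\,Z_{[0,L]}^l=\int_0^Lm^+_{[0,b]}(\lambda^{l-1})\,db .$$

All supports are bounded, so

$$n_L(\lambda)\,d\lambda=\int_0^Lm^+_{[0,b]}(d\lambda)\,db.\tag{13}$$

The measure $m^+_{[0,b]}$ is $m^+_{[-b,0]}$ evaluated in the environment translated by $b$. For bounded continuous $u$, apply Birkhoff's theorem to $m^+(u)$ and to $\sup_{b\ge B}|m^+_{[-b,0]}(u)-m^+(u)|$. The mean of the second quantity tends to zero as $B\to\infty$. It follows that $L^{-1}n_L(\lambda)\,d\lambda\to\nu$ weakly, almost surely.

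Each $n_L$ is nonincreasing. Hence $\nu=\mathcal N(\lambda)\,d\lambda$ with $\mathcal N$ nonincreasing, and $n_L/L\to\mathcal N$ at every continuity point.

Now put $\Gamma=\lambda^{-1}m^-$. Since $\ln(1+y)=\int_0^\infty(1-e^{-yw})e^{-w}dw/w$, equation (12) is the Laplace functional of the Poisson sum in Theorem 2. The total mass of $m^-$ is $Z(0,0)$, and $v\equiv z$ gives (6). ∎

## The density of states

We now prove Theorem 1. By (6), $Q$ extends analytically and without zeros to $|\arg z|<\pi$, and

$$P(z)=\int_0^\infty\frac{\mathcal N(\lambda')\,d\lambda'}{\lambda'+1/z}.\tag{14}$$

The integral defining $\mathcal K_\vartheta$ converges in trace norm on $L^2(s,\infty)$ and is analytic for $|\mathrm{Re}\,\vartheta|<\pi$. Thus (8) holds throughout this range.

Fix $s$, set $\lambda=e^{-t/12+\kappa s}$ and $z=e^{i\vartheta}/\lambda$, and let $\vartheta\uparrow\pi$. The pole $r=i(\pi-\vartheta)/\kappa$ approaches the origin from above. Indenting the contour below the origin continues $\mathcal K_\vartheta$, and hence $Q$, analytically through $\vartheta=\pi$. At that point the integral is a principal value plus half a residue, which is the kernel $\mathcal K$ of (2).

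If $Q$ vanished at $\vartheta=\pi$, then $P$ would have a pole there. However $|\lambda'+1/z|\ge\lambda\sin\vartheta$, so dominated convergence in (14) gives $(\pi-\vartheta)P\to0$. Therefore $1-\mathcal K$ is invertible and $P$ continues analytically to the cut.

Let $\mathcal R=(1-\mathcal K)^{-1}-1$. The endpoint derivative of a Fredholm determinant gives, at $\vartheta=\pi$,

$$P=\kappa^{-1}\partial_s\ln\mathrm{Det}(1-\mathcal K)=\kappa^{-1}\mathcal R(s,s).$$

The kernel $\mathcal K$ is symmetric and its imaginary part has rank one. With $g=(1-\mathcal K)^{-1}\mathrm{Ai}$, and a bar for complex conjugation,

$$\mathcal R-\bar{\mathcal R}=(1-\mathcal K)^{-1}(\mathcal K-\bar{\mathcal K})(1-\bar{\mathcal K})^{-1}=\frac{2\pi i}{\kappa}\,g\otimes\bar g .$$

Thus $\mathrm{Im}\,P=\pi\kappa^{-2}|q_t(s)|^2$.

As $1/z\to-\lambda-i0$, Stieltjes inversion of (14) gives (3) almost everywhere. The left side of (3) is monotone and the right side is continuous, so it holds everywhere. The function $\mathcal N$ is real analytic, nonincreasing and not constant, hence strictly decreasing.

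It remains to take $t$ large. The numerator in (2) has norm $O(r+r^2)$, both as an operator on $L^2(s,\infty)$ and as an $L^2$ function of $y$ at $x=s$. So $\mathcal K-K_{\rm Ai}=O(1/\kappa)$ in both senses. Since

$$q_t(s)=\mathrm{Ai}(s)+\int_s^\infty\mathcal K(s,y)g(y)\,dy,$$

(d) gives $q_t(s)\to q(s)$. ∎

The Corollary follows by a Legendre transform, carried out in Section D.

## The localization length

We now prove Theorem 3. Write $w_k^\pm=\omega_ke^{\pm\theta_k}$, so that $\ell_k=-L/\ln\omega_k$. Let $\mathcal F$ be the $\sigma$-field generated by all $\lambda_k$ and $\omega_k$. We first show that, at any finite $L$, the $\theta_k$ are independent given $\mathcal F$, with densities

$$\frac{e^{-2\omega_k\cosh\theta}}{2K_0(2\omega_k)}.\tag{15}$$

Here and below $K_0,K_1$ are modified Bessel functions.

Fix $r$. The eigenvalues are simple, so we can split the probability space into countably many events, measurable with respect to the spectrum, of the following kind. On each event, $\lambda_1,\dots,\lambda_r$ and the segment $[0,\lambda_{r+1}]$ lie in $r+1$ prescribed disjoint compact intervals. Choose $v_i$ equal to $1/\lambda$ on the $i$-th interval and zero on the others. Then $m_I^\pm(v_i)=w_i^\pm$.

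Take $u=v_k$ in (11) and sum over the events. For compactly supported $C^1$ functions $\Phi$ of $(w_i^\pm)_{i\le r}\in(0,\infty)^{2r}$, we obtain

$$\mathbb E\big[\chi\;2\omega_k\sinh\theta_k\;\Phi\big]=\mathbb E\big[\chi\,\partial_{\theta_k}\Phi\big],\qquad k\le r.$$

So the joint law, multiplied by $\exp(2\sum_{k\le r}\omega_k\cosh\theta_k)$, is invariant under translations of $\theta_1,\dots,\theta_r$. Letting $r\to\infty$ proves (15). In particular

$$\mathbb E[w_k^\pm\mid\mathcal F]=\mu(\omega_k),\qquad\mu(\omega)=\frac{\omega K_1(2\omega)}{K_0(2\omega)}\sim\frac1{2|\ln\omega|}\quad(\omega\to0).\tag{16}$$

From now on, sums and maxima run over $\lambda_k\in[\alpha,\beta]$. Put

$$W^\pm=\sum w_k^\pm,\qquad S=\sum\omega_k^2,\qquad Y=\sum\mu(\omega_k),\qquad\Lambda=\int_\alpha^\beta\mathcal N(\lambda)\frac{d\lambda}\lambda .$$

We have $W^\pm\le m_I^\pm(1)/\alpha$ and $Y=\mathbb E[W^\pm\mid\mathcal F]$. All moments of $W^\pm$ and $Y$ are therefore bounded uniformly in $L$.

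By the half-line limit, $\mathbb E\,m_I^\pm\to\nu$ and $\mathbb E[m_I^+\otimes m_I^-]\to\nu\otimes\nu$ weakly. Since $\nu$ has no atoms, $\mathbb E\,Y\to\Lambda$ and $\mathbb E[W^+W^-]\to\Lambda^2$.

The mass that $m_I^+\otimes m_I^-$ puts on the diagonal is at least $\alpha^2S$. The diagonal is closed and $\nu\otimes\nu$-null, so $\mathbb E\,S\to0$. In particular $\max\omega_k\to0$ in probability, which proves the first assertion of the theorem.

By conditional independence,

$$\mathbb E[W^+W^-]=\mathbb E\,Y^2+\mathbb E\,S-\mathbb E\sum\mu(\omega_k)^2 .$$

The last sum is at most $Y\max\mu(\omega_k)$, so it tends to zero in probability. It is also at most $Y^2$, so its mean tends to zero. Hence $\mathbb E\,Y^2\to\Lambda^2$, and $Y\to\Lambda$ in $L^2$.

By (16), $L^{-1}\sum\ell_k\to2\Lambda$ in probability. The number of terms is $L[\mathcal N(\alpha)-\mathcal N(\beta)+o(1)]$, which gives (7). ∎

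## Conclusion

We have determined the density of states of the polymer propagator and shown that it carries the same information as the one-point law of the KPZ equation. Equation (6) is a finite-time form of the Tracy–Widom formula

$$\ln F_2(s)=-\int_s^\infty(x-s)\,q(x)^2dx,$$

in which $q^2$ counts eigenvalues and the exponential comes from a Poisson process. Only the explicit evaluation (3) and the large-time limits use the known Fredholm formula (c). Equation (6) itself does not.

Three questions are left open. We always send $L\to\infty$ before $t\to\infty$, so the regime $L\sim t^{2/3}$ is not covered. Theorem 2 concerns the spectral measure at the boundary and does not give level spacings in the bulk. Theorem 3 gives the mean of the $\ell_k$; we expect the individual lengths to concentrate, but have not proved it.

---

# Supplementary Material

## A. Positivity of the boundary measures

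We prove Lemma 1 at the endpoint $b$. The other endpoint is symmetric.

Let $\delta=(b-a)/n$ and $x_i=a+i\delta$. The matrix $M=(\delta Z(x_i,x_j))_{i,j=1}^n$ is strictly totally positive. Let $\alpha_k$ be its eigenvalues, and let $M'$ be $M$ without its last row and column. By the interlacing in (b),

$$[(\zeta-M)^{-1}]_{nn}=\frac{\det(\zeta-M')}{\det(\zeta-M)}=\sum_k\frac{c_k}{\zeta-\alpha_k},\qquad c_k>0 .$$

The positive measure $\delta^{-1}\sum_kc_k\alpha_k\delta_{\alpha_k}$ is supported in $[0,\mathrm{Tr}\,M]$. Its moment of order $l-1$ is $\delta^{-1}(M^l)_{nn}$, a Riemann sum for $Z_I^l(b,b)$. Also $\mathrm{Tr}\,M\to\mathrm{Tr}\,Z_I$. These measures therefore converge weakly to a measure $m_I^+$ with the stated moments and support.

For large $\zeta$, summing the moments gives

$$\int\frac{m_I^+(d\lambda)}{\zeta-\lambda}=\frac1\zeta\Big[Z(b,b)+\big\langle Z(b,\cdot),(\zeta-Z_I)^{-1}Z(\cdot,b)\big\rangle\Big].$$

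The right side is meromorphic for $\zeta\ne0$. Its only possible poles are at the $\lambda_k$, with residues $\lambda_k\phi_k(b)\psi_k(b)$. This identifies $m_I^+$ on $(0,\infty)$ and shows that $w_k^+\ge0$. By (b), applied to $Z$ and its transpose, neither eigenfunction vanishes at $b$. ∎

## B. The loop equation for the semi-discrete polymer

Equation (10) holds exactly for the O'Connell–Yor polymer [20]. Fix $n\ge2$ and $\epsilon=\sqrt{2t/n}$. Let $B_1,\dots,B_n$ be independent two-sided standard Brownian motions, and set

$$T_j(x,y)=\mathbf 1_{x<y}\,\epsilon^{-1}e^{-(y-x)/\epsilon}\,e^{B_j(y)-B_j(x)-(y-x)/2}.$$

A path from $x$ to $y$ is a sequence $x=X_0<X_1<\dots<X_n=y+n\epsilon$. Its weight is $\mathcal W(X)=\prod_jT_j(X_{j-1},X_j)$, and

$$Z^{(n)}(x,y)=\int\mathcal W(X)\,dX_1\cdots dX_{n-1}.$$

The field $\ln\mathcal W$ is Gaussian, with covariance

$$C(X,X')=\sum_j\big|[X_{j-1},X_j]\cap[X'_{j-1},X'_j]\big| .$$

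Let $s_j=\mathrm{sgn}(X_j-X_j')$, and let $O_j$ be the condition that the two $j$-th intervals overlap. Translating one interval changes the overlap only when the two overlap without being nested. So, off finitely many hyperplanes,

$$\dot C(X,X'):=\partial_hC(X+h,X')\big|_{h=0}=-\frac12\sum_{j=1}^n(s_{j-1}+s_j)\mathbf 1_{O_j}.$$

We claim that, integrating over paths $X$ from $x$ to $y$ and $X'$ from $x'$ to $y'$,

$$\iint\mathcal W(X)\mathcal W(X')\,\dot C(X,X')=-\{Z^{(n)}(x,y),Z^{(n)}(x',y')\}.\tag{S1}$$

In the $j$-th term, exchange the tails $(X_j,\dots,X_n)$ and $(X'_j,\dots,X'_n)$. This preserves $O_j$ and the Lebesgue measure. It also preserves the product of the weights, because $T_j(x,y)$ factorizes on $x<y$. The new paths go from $x$ to $y'$ and from $x'$ to $y$, and $s_{j-1}+s_j$ becomes $s_{j-1}-s_j$.

When $O_j$ fails we have $s_{j-1}=s_j$, so the indicator can now be dropped. The sum over $j$ telescopes to $\mathrm{sgn}(x-x')-\mathrm{sgn}(y'-y)$. This proves (S1).

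Now let $F,G$ be smooth bounded functions of finitely many entries of $Z^{(n)}$, with bounded derivatives. Replace the path integrals, which run over bounded simplices, by Riemann sums. Then $G_h$ and $F$ are functions of two finite Gaussian vectors. The separate laws of these vectors do not depend on $h$, and their cross-covariances $C(X+h,X')$ are piecewise linear in $h$. Gaussian interpolation gives, for all but finitely many $h$,

$$\frac d{dh}\mathbb E[G_hF]=\sum_{X,X'}\dot C(X+h,X')\;\mathbb E\Big[\frac{\partial G_h}{\partial\ln\mathcal W(X+h)}\,\frac{\partial F}{\partial\ln\mathcal W(X')}\Big].$$

Integrate in $h$ and refine the Riemann sums. This is legitimate because $\dot C$ is bounded and almost everywhere continuous, and $\mathcal W$ is continuous in every $L^p$. The chain rule and (S1) then give (10) for $Z^{(n)}$.

## C. The continuum limit

We couple the models so that $Z^{(n)}(x,y)\to Z(x,y)$ in $L^2$ for every $x,y$. This is the usual intermediate-disorder argument [21]. We include it because we need several starting points at once.

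Set

$$dB_j(\xi)=\sqrt{n/t}\;\Big(\int_{(j-1)t/n}^{jt/n}\eta(\xi-j\epsilon,\tau)\,d\tau\Big)d\xi .$$

Let $g_m$ and $\tilde g_m$ be the gamma densities of shape $m$ with scales $\epsilon$ and $\epsilon/2$. Expanding the stochastic exponentials, the $k$-th chaos of $Z^{(n)}(x,y)$ is

$$\epsilon^k\sum_{1\le j_1\le\dots\le j_k\le n}\int\prod_{i=0}^kg_{j_{i+1}-j_i+1}(\xi_{i+1}-\xi_i)\prod_{i=1}^kdB_{j_i}(\xi_i),\tag{S2}$$

where $j_0=1$, $j_{k+1}=n$, $\xi_0=x$ and $\xi_{k+1}=y+n\epsilon$.

Note that $\epsilon\sqrt{n/t}=\sqrt2$. By Stirling's formula, the kernel of (S2) with respect to $\eta$ converges almost everywhere to $2^{k/2}\prod_ip_{\tau_{i+1}-\tau_i}(x_{i+1}-x_i)$ on ordered times. This is the $k$-th chaos kernel of $Z(x,y)$.

The norms can be computed exactly from

$$g_m^2=\frac{4^{1-m}}{2\epsilon}\binom{2m-2}{m-1}\tilde g_{2m-1},\qquad\sum_{l\ge0}\binom{2l}l\Big(\frac\zeta4\Big)^l=(1-\zeta)^{-1/2}.$$

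The second moment of (S2) is

$$\frac14\Big(\frac\epsilon2\Big)^{k-1}\frac{\Gamma(n+\frac{k-1}2)}{\Gamma(n)\,\Gamma(\frac{k+1}2)}\;\tilde g_{2n+k-1}(y-x+n\epsilon),\tag{S3}$$

where $\Gamma$ now denotes Euler's function. As $n\to\infty$ this tends to

$$\frac{(t/2)^{(k-1)/2}}{4\,\Gamma(\frac{k+1}2)}\,p_{t/2}(y-x),$$

which is the second moment of the $k$-th chaos of $Z(x,y)$. Almost everywhere convergence and convergence of norms together give $L^2$ convergence of each chaos.

The last factor in (S3) is at most $\sup\tilde g_{2n-1}$, which is bounded in $n$. When $k$ increases by two, the prefactor is multiplied by at most $t/(k+1)+\epsilon^2/4$. The chaos tails are thus uniformly small for large $n$. Hence $Z^{(n)}(x,y)\to Z(x,y)$ in $L^2$, with second moments bounded uniformly in $x,y$.

The bracket is quadratic in $Z$, so (10) passes to the limit for the test functions of Section B. Truncation and mollification, with the moment bounds in (a), give Lemma 2. ∎

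## D. The free energy at fixed density

We prove the Corollary. By the weak convergence of $L^{-1}n_L(\lambda)\,d\lambda$ and by (14), almost surely for all $z>0$,

$$\frac1L\ln\sum_Nz^N\mathcal Z_N^\circ=\frac1L\sum_k\ln(1+z\lambda_k)=\int_0^\infty\frac{n_L(\lambda)}L\,\frac{z\,d\lambda}{1+z\lambda}\to P(z).$$

The normalized terms of this series are the law of a sum of independent Bernoulli variables, with variance $O(L)$. By Chebyshev's inequality, the largest term is within a factor $O(\sqrt L)$ of the sum. Hence

$$P_L(z):=L^{-1}\max_N\ln(z^N\mathcal Z_N^\circ)\to P(z).$$

By Newton's inequalities, $\ln\mathcal Z_N^\circ$ is concave in $N$. Therefore

$$L^{-1}\ln\mathcal Z_N^\circ=\min_{z>0}\big[P_L(z)-(N/L)\ln z\big].$$

These functions are convex in $\ln z$. Their minima converge provided the limit $P(z)-\rho\ln z$ diverges at both ends. Now

$$zP'(z)=\int_0^\infty\frac{\mathcal N(y/z)}{(1+y)^2}\,dy$$

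increases from $0$ to $\mathcal N(0+)$, so it suffices to show that $\mathcal N(0+)=\infty$.

If $\mathcal N$ were bounded, (6) would give $-\ln Q(z)=O(\ln^2z)$ at large $z$. But at fixed $t$ there is $c>0$ with $\mathbb P(\ln Z(0,0)<-y)\le e^{-cy^{5/2}}$ for large $y$ [22]. This gives

$$Q(z)\le e^{-c(\frac12\ln z)^{5/2}}+e^{-\sqrt z},$$

a contradiction. This proves (4).

For (5), put $z=e^{t/12-\kappa s}$. Then

$$\kappa\Big[P(z)-\rho\ln z+\frac{\rho t}{12}\Big]=\partial_s\ln\mathrm{Det}(1-\mathcal K_0)+\varrho s .$$

The Fermi factor in $\mathcal K_0$ differs from $\mathbf 1_{r>0}$ by at most $e^{-\kappa|r|}$. As in the proof of Theorem 1, the resolvent kernel at $(s,s)$ therefore converges to that of $K_{\rm Ai}$. By (d), the right side tends to $\int_s^\infty q^2+\varrho s$. The functions are convex in $s$ and the limit diverges at both ends, so the minima converge. ∎
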